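# Linear symmetric regularization of singular pencils: simple random eigenvalues require size 2r − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random complex projection turns a singular real symmetric pencil of normal rank $r$ into a regular Hermitian pencil of size $r$, in which the true eigenvalues survive and the random eigenvalues are simple. We determine the size that is needed if the output has to be symmetric. We consider all schemes that apply one fixed linear map to both coefficients, add a fixed pencil, and retain the eigenvalues of every real symmetric pencil of normal rank $r\ge3$. If the size is at most $2r-2$, then every regular output has at least $M$ coincident pairs of additional eigenvalues, where $M$ is the sum of the minimal indices of the input. The bound is sharp: a generic real projection of two copies of the pencil to size $2r-1$ has simple random eigenvalues. Up to the signs of the copies, no other real scheme of this size avoids the coincident pairs, and these projections raise a geometric multiplicity $g$ to at least $2g-1$. We also construct real schemes of size $O(r^4)$ that generically preserve all multiplicities and the sign characteristic and have simple additional eigenvalues.

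**Key words.** Singular symmetric pencil, structure preservation, projection, random eigenvalues, sign characteristic, lower bound, determinantal variety.

**AMS subject classifications.** 65F15, 15A18, 15A22, 14M12

## 1. Introduction

The subject of this paper is the eigenvalue problem
$$Ax=\lambda Bx, \tag{1.1}$$
where $A$ and $B$ are symmetric $n\times n$ matrices and the normal rank $r=\max_\lambda\operatorname{rank}(A-\lambda B)$ is less than $n$. Its eigenvalues are the points, possibly including $\infty$, where the rank drops below $r$. Real problems of this kind come from linearizations of quadratic eigenvalue problems and from determinantal representations of polynomial systems; see [8].

The classical approach extracts the regular part by a staircase algorithm [19], which needs a sequence of rank decisions. Other methods perturb the pencil slightly and select eigenvalues by their condition numbers [10, 13]. Hochstenbach, Mehl, and Plestenjak [6, 7] showed that a random rank-completing perturbation, projection, or augmentation gives a regular pencil that contains the true eigenvalues exactly. The singular part contributes *random eigenvalues*, which are generically simple and can be recognized from their eigenvectors. See [9] for an analysis and [3, Sec. 14.4] for a recent survey.

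Symmetry interferes with these methods. Mehl, Mehrmann, and Wojtylak [14] proved that a symmetric rank-one perturbation of a singular symmetric pencil creates double eigenvalues. For real symmetric rank-completing perturbations of higher rank, the same behavior is the subject of [8, Conj. 5.3]. The remedy in [8] is to leave the symmetric class. For a generic complex $n\times r$ matrix $W$, the Hermitian pencil $W^*(A-\lambda B)W$ contains the regular part of (1.1), and its random eigenvalues are simple [8, Thm. 4.3].

These observations concern particular formulas, and they leave open whether a better real formula could do the same. We answer this question for all *linear schemes*
$$A-\lambda B\ \longmapsto\ \big(L(A)+C_A\big)-\lambda\big(L(B)+C_B\big). \tag{1.2}$$
Here $L$ is any linear map into the symmetric $N\times N$ matrices, and $C_A,C_B$ are symmetric. These data may be random and may depend on $n$ and $r$, but not otherwise on the input. Let $r\ge3$, let $M$ be the sum of the minimal indices of the input, and assume that the scheme retains the eigenvalues of all real symmetric pencils of normal rank $r$. We prove the following.

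1. If $N\le2r-2$, then the characteristic polynomial of every regular output, divided by that of the regular part of the input, contains the square of a polynomial of degree at least $M$.
2. For $N=2r-1$, a generic real projection of two copies of the pencil has simple random eigenvalues. A residual test identifies the true eigenvalues, and simple true eigenvalues stay simple and keep their signs.
3. Up to the signs of the copies, such projections are the only real schemes of size $2r-1$ that avoid the square factor. They raise every geometric multiplicity $g\ge2$.
4. With $N=O(r^4)$, a generic member of a family of real schemes preserves all multiplicities and signs and has simple additional eigenvalues.

Thus no real scheme of size less than $2r$ has all the properties that the Hermitian projection has at size $r$.

Our proof starts from an idea in the theory of determinantal complexity: the gradient of a determinant is determined by its kernel vectors, so it varies in a family of small dimension. See [12, 16] and, for symmetric matrices, [17, Sec. 7]. We use this idea along the matrices of rank $r-1$. The main work lies in the case where the dimension count gives no contradiction, and there we find a repeated factor.

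Section 2 fixes the setting. Section 3 proves statements 1 and 3, Section 4 proves statement 2, and Section 5 proves statement 4. An example follows in Section 6, and Section 7 contains conclusions.

## 2. Preliminaries

Throughout, $3\le r<n$ and $k=n-r$, and $\mathbb S^n$ is the space of complex symmetric $n\times n$ matrices. A property is *generic* on an irreducible variety if it holds outside a proper algebraic subset. A property that is generic for complex parameter matrices is also generic for real ones. We write pencils as $P(t)=t_1A-t_2B$, where $t\in\mathbb C^2\setminus\{0\}$ represents $\lambda=t_2/t_1$. Their determinants are then binary forms, and $\infty$ needs no separate treatment.

**Theorem 2.1** (Canonical form [18]; see also [1, 11]). *A symmetric pencil $P$ of normal rank $r$ can be written as*
$$P(t)=Q\left(R(t)\oplus\begin{bmatrix}0&\mathcal L(t)\\ \mathcal L(t)^\top&0\end{bmatrix}\right)Q^\top .$$
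*Here $Q$ is nonsingular, $R$ is a regular symmetric pencil of size $r-2M$, and $\mathcal L$ is an $M\times(M+k)$ pencil that has full row rank for all $t\ne0$. The number $M$ is the sum of the right minimal indices. If $P$ is real, all these matrices can be chosen real.*

It follows that $P(t)=H(t)S(t)H(t)^\top$ with
$$H(t)=Q\big(I_{r-2M}\oplus I_M\oplus\mathcal L(t)^\top\big),\qquad S(t)=R(t)\oplus\begin{bmatrix}0&I_M\\ I_M&0\end{bmatrix}. \tag{2.1}$$
The $n\times r$ matrix $H(t)$ has full column rank for all $t\neq0$, and $\det S=\pm\det R$.

For a semisimple real eigenvalue of a real pencil, the *sign characteristic* consists of the signs of the nonzero eigenvalues of the form $x^\top Bx$ on $\ker P(t)$. For $\infty$ one uses $A$ instead of $B$. For any real or infinite eigenvalue, the partial multiplicities and signs are unchanged by real analytic congruences near the eigenvalue and by invertible direct summands [4, 15].

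The set $\Sigma_j=\{(X,t)\in\mathbb S^n\times\mathbb C^2:\operatorname{rank}X\le j\}$ is irreducible of dimension
$$\delta_j=jn-\tfrac12j(j-1)+2. \tag{2.2}$$
In particular, $\delta_r-\delta_{r-1}=k+1$. Where $\operatorname{rank}X=j$, it is smooth, and its tangent vectors are the pairs $(Y,\tau)$ with $u^\top Yv=0$ for all $u,v\in\ker X$. Hence, for $\xi\in\mathbb S^n$, the functional $\operatorname{tr}(\xi Y)$ vanishes on the tangent space if and only if $X\xi=0$.

**Definition 2.2.** A *scheme* $\Phi$ of size $N$ consists of a linear map $L:\mathbb S^n\to\mathbb S^N$ and a symmetric $N\times N$ pencil $C(t)$. We put
$$F(X,t)=L(X)+C(t),\qquad f=\det F,\qquad \Phi(P)(t)=F(P(t),t).$$
The scheme is *real* if $F$ has real coefficients. It *retains eigenvalues* if $\Phi(P)(t)$ is singular whenever $t$ is an eigenvalue of a real symmetric $n\times n$ pencil $P$ of normal rank $r$.

The symmetric versions of projection, perturbation, and augmentation are such schemes, of sizes $r$, $n$, and $n+k$.

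**Lemma 2.3.** *A scheme retains eigenvalues if and only if $f$ vanishes on $\Sigma_{r-1}$. In that case $\det S$ divides the polynomial*
$$\hat f(H,S,t)=f(HSH^\top,t)$$
*in the independent variables $H\in\mathbb C^{n,r}$, $S\in\mathbb S^r$, and $t\in\mathbb C^2$.*

*Proof.* The condition is clearly sufficient. Conversely, let $[G\ \ y]\in\mathbb R^{n,r}$ have full rank, and let $t\ne0$ be real. Choose nonzero real linear forms $\alpha,\beta$ with $\alpha(t)=1$ and $\beta(t)=0$. The pencil $\alpha GG^\top+\beta yy^\top$ has normal rank $r$ and the eigenvalue $t$, so $f(GG^\top,t)=0$. This polynomial identity extends to complex $G$ and $t$, and every complex symmetric matrix of rank less than $r$ has the form $GG^\top$. The last claim follows because $\det S$ is irreducible. $\square$

By (2.1), $\det R$ therefore divides $\det\Phi(P)$. If $\Phi(P)$ is regular, we call the roots of the quotient the *additional eigenvalues*. They include the random and prescribed eigenvalues of [6], as well as any surplus copies of true eigenvalues.

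We use two tools to verify genericity. First, if an algebraic condition on $(t,W)$ has codimension at least two in $W$ for each $t$, then for generic $W$ it holds for no $t$, because $t$ ranges over a projective line. The second tool is the following lemma.

**Lemma 2.4.** *Let $\chi(t,W)$ be a polynomial that is homogeneous in $t$ and in $W$ and has no nonconstant factor depending on $t$ alone. Suppose that $\chi(t_*,\cdot)$ is nonzero and squarefree for some $t_*$. Then $\chi(\cdot,W)$ has only simple roots for generic $W$.*

*Proof.* A repeated factor of $\chi$ would be homogeneous of positive degree in $W$, and would give a repeated factor of $\chi(t_*,\cdot)$. So $\chi$ is squarefree. By Gauss's lemma it is squarefree over $\mathbb C(W)$, and hence its discriminant is a nonzero polynomial in $W$. $\square$

## 3. Symmetric schemes of size at most 2r − 1

In this section, $\Phi$ is a real or complex scheme of size $N\le2r-1$ that retains eigenvalues.

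**Lemma 3.1.** *Let $K(y)\subseteq\mathbb C^n$ be subspaces of dimension at least $j$ that depend algebraically on a parameter $y$. If $y$ ranges over a constructible set of dimension less than $j(r-1)$, then for generic $(X,t)\in\Sigma_{r-1}$ no $K(y)$ is contained in $\ker X$.*

*Proof.* For fixed $y$, the pairs $(X,t)$ with $\operatorname{rank}X=r-1$ and $K(y)\subseteq\ker X$ form a set of dimension at most $\delta_{r-1}-j(r-1)$. This is (2.2) with $n$ replaced by $n-j$. The union over all $y$ thus has dimension less than $\delta_{r-1}$. $\square$

Let $\gamma\ge1$ be the smallest corank of $F$ on $\Sigma_{r-1}$, and put
$$\mathcal I=\{(X,t,w):\ \operatorname{rank}X=r-1,\ \operatorname{corank}F(X,t)=\gamma,\ 0\ne w\in\ker F(X,t)\}.$$
This is a vector bundle, minus its zero section, over a dense open subset of $\Sigma_{r-1}$. So $\mathcal I$ is irreducible of dimension $\delta_{r-1}+\gamma$. Let $Z\subseteq\mathbb C^N$ be the closure of the set of all $w$ that occur. It is an irreducible cone.

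For $v,w\in\mathbb C^N$, define $\xi(w,v)\in\mathbb S^n$ by
$$\operatorname{tr}\big(\xi(w,v)Y\big)=v^\top L(Y)w\qquad\text{for all }Y\in\mathbb S^n .$$
We write $\xi(w)=\xi(w,w)$ and let $\rho$ be the largest rank of $\xi(w)$ for $w\in Z$.

**Lemma 3.2.** *If $(X,t,w)\in\mathcal I$, then $X\xi(w)=0$ and $w^\top C(\tau)w=0$ for all $\tau$. Moreover, either $\rho\le1$, or else $\rho=2$, $N=2r-1$, and $Z=\mathbb C^N$.*

*Proof.* Extend $w$ to a local section of the kernel bundle. Differentiate $Fw=0$ along a tangent vector $(Y,\tau)$ of $\Sigma_{r-1}$ and multiply by $w^\top$. This gives $\operatorname{tr}(\xi(w)Y)+w^\top C(\tau)w=0$, which proves the first statement.

The points with $\operatorname{rank}\xi(w)=\rho$ are dense in $\mathcal I$. So for generic $(X,t)\in\Sigma_{r-1}$, the kernel of $X$ contains one of the $\rho$-dimensional spaces $\operatorname{im}\xi(w)$. These are parametrized by an open subset of the projectivization of $Z$. Lemma 3.1 yields
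$$\rho(r-1)\le\dim Z-1\le N-1\le2r-2,$$
and the second statement follows. $\square$

We treat the two cases separately.

**Proposition 3.3.** *If $\rho=2$, then $F(X,t)=W_1^\top XW_1+W_2^\top XW_2$ for some $W_1,W_2\in\mathbb C^{n,N}$. If $\Phi$ is real, then $F(X,t)=\pm W_1^\top XW_1\pm W_2^\top XW_2$ with real $W_1,W_2$ and suitable signs.*

*Proof.* Since $Z=\mathbb C^N$, Lemma 3.2 gives $C=0$, and $\xi(w)$ has rank two over the field $\mathbb C(w)$. A generic $X$ of rank $r-1$ annihilates one of the planes $\Pi(w)=\operatorname{im}\xi(w)$, and $\ker X$ is a generic subspace of codimension $r-1\ge2$. Therefore these planes neither contain a common line nor lie in a common three-dimensional space.

Let $p(w)$ be the Plücker vector of $\Pi(w)$, scaled to have polynomial entries without a common factor. The matrix of $2\times2$ minors of $\xi(w)$ equals $d(w)\,p(w)p(w)^\top$. By Gauss's lemma $d$ is a polynomial, and $d$ and $p$ are homogeneous with $\deg d+2\deg p=4$.

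Suppose that $\deg p\le1$. Then the span of the vectors $p(w)$ consists of decomposable bivectors, so any two of the planes meet in at least a line. Such a family of planes has a common line or lies in a three-dimensional space, which we have excluded. Hence $\deg p=2$ and $d$ is constant.

The quadratic form $a\mapsto a^\top\xi(w)a$ thus has rank two and square discriminant over $\mathbb C(w)$, so it splits. By Gauss's lemma,
$$w^\top L(aa^\top)w=a^\top\xi(w)a=\beta_1(a,w)\,\beta_2(a,w)$$
with polynomials $\beta_i$ that are linear in $a$ and homogeneous in $w$. Their coefficient vectors with respect to $a$ span $\Pi(w)$. As there is no common line, neither $\beta_i$ has a factor that depends on $a$ alone. So both are bilinear and irreducible.

The product $\beta_1\beta_2$ is a sum of two squares of bilinear forms $a^\top W_iw$. Since the matrices $aa^\top$ span $\mathbb S^n$, the first claim follows. If $L$ is real, complex conjugation either fixes or interchanges $\beta_1$ and $\beta_2$, up to constants. The product is then a difference of two real squares or, up to sign, a sum of two real squares. $\square$

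**Proposition 3.4.** *If $\rho\le1$, then a generic point of $\Sigma_{r-1}$ lies on an irreducible subvariety $\mathcal D\subseteq\Sigma_r$ with $\dim\mathcal D\ge\delta_r-1$ and the following property. At a generic point of $\mathcal D$ we have $\operatorname{rank}X=r$, and both $f$ and the differential of $f|_{\Sigma_r}$ vanish.*

*Proof.* For $w\in Z$, consider the linear space
$$\mathcal B_w=\{(X,t):\ F(X,t)w=0,\ X\xi(w)=0\}.$$
Choose a subspace $E\subseteq\mathbb C^N$ and a dense open subcone $Z^\circ$ of the smooth part of $Z$ such that, for all $w\in Z^\circ$,

- $\operatorname{rank}\xi(w)=\rho$,
- $\mathbb C^N=T_wZ\oplus E$, and
- $\dim\mathcal B_w$ has a constant value $\alpha$.

The spaces $\mathcal B_w$ form a vector bundle $\mathcal B$ over $Z^\circ$, of total dimension $\dim Z+\alpha$. By Lemma 3.2, it contains the dense open subset $\mathcal I^\circ$ of $\mathcal I$ where $w\in Z^\circ$. We will obtain $\mathcal D$ from the points of $\mathcal B$ with $\operatorname{rank}X\le r$.

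*Step 1: a second dimension count.* For $w\in Z^\circ$ and $v\in\mathbb C^N$, put
$$K(w,v)=\operatorname{im}\xi(w)+\xi(w,v)\ker\xi(w).$$
If $v\in T_wZ$, then $2\xi(w,v)$ is the derivative of $\xi$ along $v$. It is tangent to the matrices of rank $\rho$, so it maps $\ker\xi(w)$ into $\operatorname{im}\xi(w)$. Hence $K(w,v)$ depends only on the component of $v$ in $E$. If that component is zero, then $\dim K(w,v)=\rho\le1$.

The spaces $K(w,v)$ of dimension at least two are therefore parametrized by a subset of $\mathbb P(Z^\circ)\times\mathbb P(E)$. This product has dimension $N-2<2(r-1)$. By Lemma 3.1, a generic $(X_*,t_*)\in\Sigma_{r-1}$ satisfies
$$K(w,v)\subseteq\ker X_*\quad\Longrightarrow\quad\dim K(w,v)\le1. \tag{3.1}$$
By genericity, we can extend it to a point $p_*=(X_*,t_*,w_*)\in\mathcal I^\circ$.

*Step 2: $\mathcal B_{w_*}$ is almost transversal to $\Sigma_{r-1}$.* After a change of basis in $\mathbb C^n$, we may assume
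$$\operatorname{im}\xi(w_*)=\operatorname{span}(e_1,\dots,e_\rho),\qquad\ker X_*=\operatorname{span}(e_1,\dots,e_{k+1}).$$
Then $Y\xi(w_*)=0$ means that the first $\rho$ rows and columns of $Y$ vanish. Put $m=k+1-\rho$. Let $\pi(Y,\tau)\in\mathbb S^m$ be the principal submatrix of $Y$ with indices $\rho+1,\dots,k+1$. Let $\Theta\subseteq\mathbb S^m$ be the annihilator of $\pi(\mathcal B_{w_*})$ under the trace pairing. We claim that
$$\rho+\dim\Theta\le1. \tag{3.2}$$

Let $\theta\in\Theta$. On the space of pairs with $Y\xi(w_*)=0$, the functional $\operatorname{tr}(\theta\,\pi(Y,\tau))$ vanishes whenever $F(Y,\tau)w_*=0$. On that space it therefore equals $v^\top F(Y,\tau)w_*$ for some $v$. Thus deleting the first $\rho$ rows and columns of $\xi(w_*,v)$ leaves $\theta\oplus0$.

It follows that $K(w_*,v)$ is a subspace of $\ker X_*$ of dimension $\rho+\operatorname{rank}\theta$. By (3.1), this number is at most one. If $\rho=1$, we get $\Theta=\{0\}$. If $\rho=0$, all elements of $\Theta$ have rank at most one. Two linearly independent symmetric matrices of rank one have a sum of rank two, so $\dim\Theta\le1$. This proves (3.2).

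The fiber of $\mathcal I^\circ$ over $w_*$ lies in $\mathcal B_{w_*}\cap\Sigma_{r-1}$. Its tangent space at $p_*$ is therefore contained in $\mathcal B_{w_*}\cap\ker\pi$, and we obtain
$$\delta_{r-1}+\gamma=\dim\mathcal I^\circ\le\dim Z+\alpha-\tfrac12m(m+1)+\dim\Theta. \tag{3.3}$$

*Step 3: construction of $\mathcal D$.* On $\mathcal B$, the matrix $X$ annihilates $\operatorname{im}\xi(w)$. Near $p_*$ its rank is therefore the rank of the submatrix obtained by deleting the first $\rho$ rows and columns. The matrices of rank at most $r$ have codimension $\frac12m(m-1)$ in $\mathbb S^{n-\rho}$. So the subset of $\mathcal B$ where $\operatorname{rank}X\le r$ has an irreducible component $\mathcal C$ through $p_*$ of at most this codimension. By (3.3) and (3.2),
$$\dim\mathcal C\ge\dim Z+\alpha-\tfrac12m(m-1)\ge\delta_{r-1}+\gamma+m-\dim\Theta\ge\delta_{r-1}+\gamma+k=\delta_r-1+\gamma .$$
Near $p_*$ the corank of $F$ is at most $\gamma$, so the fibers of $\mathcal C\to\Sigma_r$ have dimension at most $\gamma$ there. The closure $\mathcal D$ of the image thus contains $(X_*,t_*)$ and has dimension at least $\delta_r-1$. Since $\delta_r-1>\delta_{r-1}$, a generic point of $\mathcal D$ has $\operatorname{rank}X=r$.

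Finally, let $(X,t,w)\in\mathcal C$ with $\operatorname{rank}X=r$. From $F(X,t)w=0$ we get $f(X,t)=0$ and $\operatorname{adj}F(X,t)=c\,ww^\top$, possibly with $c=0$. As $w^\top C(\tau)w=0$ on $Z$,
$$df(Y,\tau)=c\,w^\top F(Y,\tau)w=c\operatorname{tr}(\xi(w)Y).$$
This vanishes on the tangent space of $\Sigma_r$, because $X\xi(w)=0$. $\square$

To pass from $\mathcal D$ to pencils, we factor $\hat f$. Assume that $\hat f\ne0$. The substitution
$$(H,S,t)\mapsto(HT,\ c\,T^{-1}ST^{-\top},\ ct),\qquad T\in GL_r(\mathbb C),\ c\ne0, \tag{3.4}$$
multiplies $\hat f$ by $c^N$. Since the group is connected, it multiplies each irreducible factor $h$ of $\hat f$ by a character $(\det T)^ec^b$. Here $b\ge0$ is the degree of $h$ in $(S,t)$. We call the integer $e$ the *weight* of $h$.

**Lemma 3.5.** *If $\rho\le1$ and $\hat f\ne0$, then $\hat f$ has a repeated irreducible factor of positive weight that is not proportional to $\det S$.*

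*Proof.* Let $h$ be an irreducible factor that is not proportional to $\det S$. Write $H=[H_1\ \ y]$ and take $T=I_{r-1}\oplus\varepsilon$ in (3.4). For $S_1\in\mathbb S^{r-1}$ this gives
$$h\big([H_1\ \ \varepsilon y],S_1\oplus1,t\big)=\varepsilon^e\,h\big([H_1\ \ y],S_1\oplus\varepsilon^2,t\big).$$
The polynomial $h([H_1\ \ y],S_1\oplus0,t)$ is not zero. Otherwise, by (3.4), $h$ would vanish for every singular $S$. Letting $\varepsilon\to0$, we conclude that $e\ge0$. We also conclude that $h([H_1\ \ 0],S_1\oplus1,t)\not\equiv0$ if $e=0$.

Hence we can choose the generic point in Proposition 3.4 as $(X_*,t_*)=(H_1S_1H_1^\top,t_*)$ in such a way that no factor of weight zero vanishes at $q_*=([H_1\ \ 0],S_1\oplus1,t_*)$.

Let $\psi(H,S,t)=(HSH^\top,t)$. Take a nonsingular principal submatrix of $X_*$ of order $r-1$. For a nearby matrix $X$ of rank $r$, the corresponding Schur complement is small and has rank one. Thus $X=H_1'S_1'H_1'^\top+yy^\top$ with $(H_1',S_1',y)$ close to $(H_1,S_1,0)$. So every point of rank $r$ near $(X_*,t_*)$ has a preimage under $\psi$ near $q_*$. The fiber over such a point is a single $GL_r$-orbit of dimension $r^2$. It follows that neither $\det S$ nor any factor of weight zero vanishes on this fiber.

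Now take the preimage of the generic points of $\mathcal D$ near $(X_*,t_*)$. It has codimension at most one, and $\hat f$ and $d\hat f$ vanish on it. The common zeros of $\hat f$ and $d\hat f$ consist of the zeros of the repeated factors and a set of codimension at least two. So some repeated factor vanishes at a point of the preimage. This factor is not proportional to $\det S$ and does not have weight zero. $\square$

We can now prove the main result.

**Theorem 3.6.** *Let $3\le r<n$, and let $\Phi$ be a real or complex scheme of size $N\le2r-1$ that retains eigenvalues. Then at least one of the following statements holds.*

1. *For every symmetric pencil $P$ of normal rank $r$ for which $\Phi(P)$ is regular, there are binary forms $s$ and $q$ with*
$$\det\Phi(P)=\det R\cdot s^2\cdot q,\qquad\deg s\ge M .$$
*Here $R$ is the regular part of $P$, and $M$ is the sum of its right minimal indices.*
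2. *We have $N=2r-1$ and $\Phi(P)=\pm W_1^\top PW_1\pm W_2^\top PW_2$ for all $P$, with fixed signs and fixed matrices $W_1,W_2$. These matrices can be chosen real if $\Phi$ is real.*

*Proof.* If $\rho=2$, then statement 2 holds by Lemma 3.2 and Proposition 3.3. Let $\rho\le1$ and let $\Phi(P)$ be regular, so that $\hat f\ne0$. By Lemmas 2.3 and 3.5, we have $\hat f=\det S\cdot h^2\cdot f_1$, where $h$ has weight $e\ge1$.

Insert the factors (2.1) of $P$, and put $s(t)=h(H(t),S(t),t)$. With $T=I_{r-M}\oplus cI_M$ we have
$$H(ct)=H(t)T,\qquad S(ct)=c\,T^{-1}S(t)T^{-\top}.$$
Therefore $s(ct)=c^{eM+b}s(t)$. The form $s$ is nonzero since it divides $\det\Phi(P)$, and its degree is $eM+b\ge M$. $\square$

**Corollary 3.7.** *Let $\Phi$ be a scheme that retains eigenvalues. Suppose that for at least one pencil of normal rank $r$ with $M\ge1$, the output is regular and its additional eigenvalues are pairwise distinct. Then $N\ge2r-1$. If $N=2r-1$, then every eigenvalue of geometric multiplicity $g$, of any input of normal rank $r$ with regular output, has geometric multiplicity at least $2g-1$ in the output.*

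*Proof.* If $N\le2r-1$, statement 1 of Theorem 3.6 fails, so statement 2 holds. At such an eigenvalue, $\operatorname{rank}\Phi(P)(t)\le2(r-g)=N-(2g-1)$. $\square$

**Remark 3.8.** Randomization does not help. Suppose that a scheme is drawn at random and retains the eigenvalues of each fixed input with probability one. The proof of Lemma 2.3 needs only the countably many inputs with rational data. So almost every scheme drawn retains eigenvalues in the sense of Definition 2.2, and Theorem 3.6 applies to it.

## 4. Structure-preserving projections of two copies

We now show that the size $N=2r-1$ is sufficient. Let $W\in\mathbb R^{2n,N}$ have the upper and lower halves $W_1$ and $W_2$, and put
$$\Phi_W(P)=W^\top(P\oplus P)W=W_1^\top PW_1+W_2^\top PW_2 .$$
This scheme retains eigenvalues, because $2(r-1)<N$. The first statement below resembles the loss of the largest Jordan block under a generic perturbation of rank one; cf. [2].

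**Theorem 4.1.** *Let $P$ be a real symmetric pencil of normal rank $r$. For generic $W\in\mathbb R^{2n,2r-1}$, the pencil $\Phi_W(P)$ is regular and the following statements hold.*

1. *An eigenvalue of $P$ with partial multiplicities $n_1\ge\dots\ge n_g$ is an eigenvalue of $\Phi_W(P)$ with partial multiplicities $n_1,n_2,n_2,\dots,n_g,n_g$.*
2. *All other eigenvalues of $\Phi_W(P)$ are simple.*
3. *Let $\Phi_W(P)(t)x=0$ with $x\ne0$. Then $t$ is an eigenvalue of $P$ if and only if $P(t)W_1x=P(t)W_2x=0$.*
4. *If a semisimple real or infinite eigenvalue of $P$ has $\sigma_+$ positive and $\sigma_-$ negative signs, then these numbers become $(2\sigma_+-1,\,2\sigma_-)$ or $(2\sigma_+,\,2\sigma_--1)$.*

*In particular, if all eigenvalues of $P$ are simple, then so are all eigenvalues of $\Phi_W(P)$, and the signs are preserved.*

*Proof.* With the factors from (2.1), put $\widehat H=H\oplus H$, $\widehat S=S\oplus S$, and $K(t)=W^\top\widehat H(t)$. Then $\Phi_W(P)=K\widehat SK^\top$. For each fixed $t\ne0$, the linear map $W\mapsto K(t)$ is onto $\mathbb C^{N,2r}$ when $W$ is allowed to be complex.

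1\) Let $\varepsilon$ be a local coordinate at a point $t_*$. Over $\mathbb C[[\varepsilon]]$, the matrix $\widehat S$ is congruent to $\operatorname{diag}(\varepsilon^{\nu_1},\dots,\varepsilon^{\nu_{2r}})$. Here $\nu_1\le\dots\le\nu_{2r}$ are the exponents of the local Smith form of $S$, each listed twice. We absorb the congruence into $K$.

By the Cauchy–Binet formula, every $j\times j$ minor of $K\widehat SK^\top$ vanishes to order at least $\nu_1+\dots+\nu_j$. In the leading principal minor, the coefficient of this order is a polynomial in $K(t_*)$ that is nonzero at $[I_N\ \ 0]$. So for generic $W$ the local Smith exponents of $\Phi_W(P)$ at $t_*$ are $\nu_1,\dots,\nu_{2r-1}$. This proves regularity, and statement 1 follows by taking for $t_*$ the finitely many eigenvalues of $P$.

2\) Write $\det\Phi_W(P)(t)=\chi_0(t)\chi_1(t,W)$, where $\chi_0$ collects all factors that are independent of $W$. By the preceding argument, every root of $\chi_0$ is an eigenvalue of $P$.

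Let $t_*$ not be an eigenvalue of $P$. After a linear change of variables, $\chi_1(t_*,\cdot)$ is a nonzero multiple of $\det(KK^\top)$, where $K$ is an $N\times(N+1)$ matrix of independent variables. Each irreducible factor of this polynomial is multiplied by a power of $\det T$ under $K\mapsto TK$. Its degree is therefore a positive multiple of $N$. The total degree is $2N$, so a repeated factor would make $\det(KK^\top)$ a square. But at $K=[I_N\ \ y]$ it equals $1+y^\top y$, which is not a square. Now Lemma 2.4 applies to $\chi_1$.

3\) The rank-deficient $N\times(N+1)$ matrices have codimension two. So for generic $W$, the matrix $K(t)$ has full row rank for all $t\neq0$. If $t$ is not an eigenvalue of $P$, it follows that
$$(P\oplus P)(t)Wx=\widehat H(t)\widehat S(t)K(t)^\top x\ne0 .$$
If $t$ is an eigenvalue of geometric multiplicity $g$, then the kernel of $(P\oplus P)(t)W$ has dimension at least $N-2(r-g)=2g-1$. It is contained in $\ker\Phi_W(P)(t)$, which has dimension $2g-1$ by 1). So the two kernels coincide.

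4\) Consider the form given by $B\oplus B$ on $\ker(P\oplus P)(t)$, or by $A\oplus A$ for the eigenvalue $\infty$. Modulo its radical, it has dimension $2g$ and inertia $(2\sigma_+,2\sigma_-)$. By 3), $W$ maps the eigenspace of $\Phi_W(P)$ into this kernel. By 1), the eigenvalue is semisimple for $\Phi_W(P)$, so the form induced on the eigenspace is nondegenerate of dimension $2g-1$. The eigenspace therefore embeds as a nondegenerate hyperplane in the quotient by the radical, and exactly one sign is lost. $\square$

**Remark 4.2.** The partial multiplicities of $P$, and the signs of its semisimple eigenvalues, can be recovered from those of $\Phi_W(P)$ by halving the counts and rounding up. The proofs of statements 1–3 also apply to complex symmetric pencils, which are not covered by the Hermitian methods of [8].

## 5. Preserving all multiplicities and signs

By Corollary 3.7, a scheme that has simple additional eigenvalues and also preserves multiplicities has size at least $2r$. We show that such schemes exist, so that some restriction on the size is necessary in that corollary. The construction is of theoretical interest only. It encodes a polynomial as a Schur complement and then symmetrizes, a standard device for determinantal representations; cf. [5]. Some extra care is needed to keep the additional eigenvalues simple.

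**Theorem 5.1.** *There is a family of real schemes of size $O(r^4)$, all retaining eigenvalues, with the following property. For every real symmetric pencil $P$ of normal rank $r$ and for generic parameters, $\Phi(P)$ is regular, the eigenvalues of $P$ keep their partial multiplicities and their sign characteristic, and all other eigenvalues of $\Phi(P)$ are simple.*

*Proof.* *Step 1: the scheme.* Let $V\in\mathbb R^{n,r}$, $X_V=V^\top XV$, and $\varphi=\det X_V$. The Faddeev–LeVerrier recursion
$$B_0=I,\qquad B_j=X_VB_{j-1}-\tfrac1j\operatorname{tr}(X_VB_{j-1})I$$
gives $\operatorname{tr}(X_VB_{r-1})/r=\pm\varphi$. Running it twice, we can write $\varphi^2=\Gamma_{2r}\cdots\Gamma_1$. Here the matrices $\Gamma_j$ are linear in $X$ and have at most $r^2$ rows and columns, $\Gamma_1$ is a column, and $\Gamma_{2r}$ is a row.

Put $D=2r-1$. Introduce unknowns $w_{j,i}$ for $0\le j\le D$ and $0\le i\le D-j$, where $w_{0,i}$ is a scalar and $w_{j,i}$ has as many entries as $\Gamma_j$ has rows. Consider the equations
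$$t_2w_{0,i+1}=t_1w_{0,i},\qquad t_1w_{j,i}=\Gamma_jw_{j-1,i+1},\qquad t_2w_{j,i}=\Gamma_jw_{j-1,i},\qquad\Gamma_{2r}w_{D,0}=0$$
for all indices for which they make sense. Their coefficient matrix $\mathcal G(X,t)$ is linear in $(X,t)$ and has $p=O(r^4)$ columns.

For $t\ne0$, the solutions of all equations but the last are the multiples of $w_{j,i}=t_1^it_2^{D-j-i}\Gamma_j\cdots\Gamma_1$. On this vector, the last equation has residual $\varphi^2$. So $\mathcal G$ has rank $p$ if $\varphi\ne0$ and rank $p-1$ otherwise. By Cramer's rule, $\varphi^2$ divides the product of any $p\times p$ minor with $t_1^D$, and therefore it divides the minor.

Take a real matrix $U$ of the same shape as $\mathcal G$, and take $U_1,U_2\in\mathbb R^{p,p}$. Write
$$U_1^\top(U^\top\mathcal G)U_2=\begin{bmatrix}G&b\\ a^\top&d\end{bmatrix}$$
with a scalar $d$. Let $\eta$ be the determinant of this matrix, and let $\nu=\det G$. Then $\varphi^2$ divides $\eta$. For $W\in\mathbb R^{n,r}$ and $u\in\mathbb R^r$, put $Y=W^\top XW$ and
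$$F(X,t)=\begin{bmatrix}Y+2d\,uu^\top&ua^\top&ub^\top\\ au^\top&0&G^\top\\ bu^\top&G&0\end{bmatrix}.$$
The Schur complement of the trailing $2\times2$ block is $Y+2(\eta/\nu)uu^\top$. Hence
$$\det F=\pm\nu\,\big(\nu\det Y+2\eta\,u^\top\operatorname{adj}(Y)u\big), \tag{5.1}$$
which vanishes if $\operatorname{rank}X<r$.

*Step 2: the additional eigenvalues.* Substitute $X=P(t)$. Then $\det Y=\pm\det R\cdot s^2$ with $s=\det(W^\top H)$. We claim that, generically, $\nu s$ is nonzero at the eigenvalues of $P$, and $\det F/\det R$ is a nonzero form with simple roots. These are Zariski open conditions, so it suffices to find one suitable choice of parameters. We choose them in turn.

- Choose $W$ so that $s\not\equiv0$, $s\ne0$ at the eigenvalues of $P$, and $Y$ has corank one at the roots of $s$. This is possible because, at any $t$ that is not an eigenvalue, corank at least two defines a proper algebraic subset of the irreducible hypersurface $\det(W^\top H(t))=0$. It thus has codimension at least two.
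- Choose $u$ and $V$ so that the forms $u^\top\operatorname{adj}(Y)u$ and $\varphi$ are nonzero and do not vanish at the roots of $s$.
- Choose $U$ so that $U^\top\mathcal G$ is regular, is nonsingular at the roots of $s$, and has corank at most one for all $t\neq0$. The last condition fails in codimension at least two for each $t$, since $\operatorname{rank}\mathcal G\ge p-1$.
- Nonsingular $U_1,U_2$ change $\eta$ only by a constant factor. They give $\nu=y_1^\top\operatorname{adj}(U^\top\mathcal G)y_2$, where $y_1,y_2$ can be any nonzero vectors. The adjugate is nonzero for all $t\neq0$ and nonsingular for some $t$. So by Lemma 2.4 we can make the roots of $\nu$ simple. We can also make them different from the eigenvalues of $P$ and from the roots of $\eta\,u^\top\operatorname{adj}(Y)u$.

The forms $\pi_1=\nu s^2$ and $\pi_2=\eta\,u^\top\operatorname{adj}(Y)u/\det R$ are now coprime and have the same degree. Replacing $u$ by $cu$ in (5.1) gives
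$$\det F/\det R=\pm\nu\,(\pm\pi_1+2c^2\pi_2).$$
For generic $c$, the last factor has simple roots by Lemma 2.4, and none of them is a root of $\nu$. This proves the claim.

*Step 3: the true eigenvalues.* Near an eigenvalue of $P$ of algebraic multiplicity $\mu$, the matrix $G$ is invertible. So $F$ is analytically congruent to the direct sum of an invertible matrix and $Y(I+\Delta)$, where $\Delta=2(\eta/\nu)Y^{-1}uu^\top$.

The function $\eta/\nu$ vanishes to order at least $2\mu$, while $Y^{-1}$ has a pole of order at most $\mu$. Thus $\Delta$ is analytic and vanishes at the eigenvalue. Since $Y\Delta$ is symmetric, the binomial series $T=(I+\Delta)^{1/2}$ satisfies $Y(I+\Delta)=T^\top YT$. Finally, $Y$ is locally congruent to $S$, because $s\ne0$. At a real or infinite eigenvalue all these congruences are real. So the partial multiplicities and signs are those of $R$. $\square$

## 6. An example

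The pencil
$$P(\lambda)=\begin{bmatrix}\lambda&0&0&0\\0&0&1&-\lambda\\0&1&0&0\\0&-\lambda&0&0\end{bmatrix}$$
has $r=3$, $M=1$, and the single eigenvalue $0$. Projection with $[e_1\ \ e_2\ \ e_3+e_4]$ gives the determinant $-\lambda(1-\lambda)^2$. The Hermitian projection with $[e_1\ \ e_2\ \ e_3+ie_4]$ gives $-\lambda(1+\lambda^2)$. By Theorem 3.6, no scheme of size at most four that retains eigenvalues can remove the square factor while keeping the output regular.

For size five, define
$$W_1x=(x_1+x_2+x_3+x_4,\ x_1,\ x_2,\ x_2)^\top,\qquad W_2x=(x_5,\ x_3,\ x_4,\ -x_4)^\top .$$
Then
$$\Phi_W(P)=\begin{bmatrix}\lambda&1&\lambda&\lambda\\1&\lambda&\lambda&\lambda\\ \lambda&\lambda&\lambda&1+2\lambda\\ \lambda&\lambda&1+2\lambda&\lambda\end{bmatrix}\oplus[\lambda],\qquad\det\Phi_W(P)=\lambda(1-\lambda^2)(1+4\lambda-\lambda^2).$$
The random eigenvalues $\pm1$ and $2\pm\sqrt5$ are simple. For $\lambda\ne0$, the equations $P(\lambda)W_1x=P(\lambda)W_2x=0$ force $x=0$, so the residual test rejects all four. The eigenvector $e_5$ of the eigenvalue $0$ passes the test and has the same sign as in $P$.

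## 7. Conclusions

Among linear symmetric schemes that retain the eigenvalues of all real symmetric pencils of normal rank $r\ge3$, the smallest size that allows simple additional eigenvalues in the presence of a nonzero minimal index is exactly $2r-1$. At that size the scheme must be a projection of two copies of the pencil, and it cannot preserve geometric multiplicities larger than one. The passage to complex Hermitian pencils in [8] therefore achieves something that no real scheme of size less than $2r$ can achieve.

All results are for exact arithmetic, and we make no claim about the numerical stability of the new schemes. The lower bound does not cover methods that adapt to the input, retain eigenvalues only approximately, or apply different linear maps to $A$ and $B$. The smallest size of a real scheme that has simple additional eigenvalues and preserves all multiplicities and signs lies between $2r$ and $O(r^4)$; we have not determined it.
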